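# When a Tight MAP LP Also Solves the M-best Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The STRIPES algorithm of Fromer and Globerson lists the $M$ most probable assignments of a graphical model by solving linear programs (LPs) with spanning tree inequalities. They asked when these inequalities are provably exact. We show that for attractive binary models they always are. Our main result allows couplings of both signs, where finding even the second best assignment is NP-hard given a tight MAP LP. Take any binary model with bounded degree, bounded potentials and few very weak couplings, and add Gaussian noise to its local potentials. Outside an event of vanishing probability, if the MAP LP is tight then STRIPES is exact for the top $\exp(o(n^{1/4}))$ assignments. This range is best possible. For any fixed number of labels and any relaxation, we give a second algorithm that certifies the $M$ best in the same range, again provided the MAP relaxation is tight. It uses an expected $O(\log^2(Mn)\log n)$ solves in total.

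&nbsp;

LP relaxations often return the most probable (MAP) assignment of a graphical model together with a proof of optimality. Many applications need the $M$ most probable assignments. The classical methods of Lawler and Nilsson [11, 14] obtain these from $O(nM)$ MAP problems, where $n$ is the number of variables. Fromer and Globerson [6] reduced the count to $O(M)$ LPs, by cutting off known assignments with spanning tree inequalities.

Their experiments showed a clear pattern. On attractive Ising grids, STRIPES was always exact. Among 315 protein models whose MAP LP was tight, it certified the top 50 assignments in all but one. They left open for which problems exactness can be proved, and their own proof covers trees and junction trees. Batra [1] later gave a faster solver, and noted that tightness was not guaranteed even for attractive models. Lindgren, Dimakis and Klivans [12] find the integral vertices among the $K$ best vertices of a relaxation with $O(nK)$ LPs. This solves the $M$-best problem when few fractional vertices have a high value, but does not say when that happens.

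Here we prove that tightness typically carries over from the best assignment to a very long list of runners-up. We first give a criterion for exactness, which settles the attractive case. We then show that, with random local potentials, the criterion almost never fails on a binary instance whose MAP LP is tight. No assumption of low tree-width or decay of correlations is made. Next we treat general label sets and relaxations, and reduce the number of solves from linear to polylogarithmic in $M$. Finally, we show that the noise is necessary, and that the range of $M$ for STRIPES cannot be extended.

# 1 The M-best LP and its perturbed instances

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges. Edges with zero potentials are allowed. An assignment $x\in\{0,\dots,k-1\}^V$, where $k\ge 2$, has value

$$f(x)=\sum_{ij\in E}\theta_{ij}(x_i,x_j)+\sum_{i\in V}\theta_i(x_i).$$

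The local polytope $\mathcal M_L$ consists of node distributions $\mu_i$ and edge distributions $\mu_{ij}$ whose marginals are $\mu_i$ and $\mu_j$. Each assignment $x$ gives an integral point $v(x)$, and the marginal polytope $\mathcal M$ is the convex hull of these points. We extend $f$ linearly to $\mathcal M_L$.

We write $z$ for the MAP assignment and call $\ell(\mu)=f(z)-f(\mu)$ the *loss* of $\mu$. A *relaxation* is a closed convex set $\mathcal P$ with $\mathcal M\subseteq\mathcal P\subseteq\mathcal M_L$, with any auxiliary variables projected out. It is *tight* if $\ell\ge0$ on $\mathcal P$.

Given a reference assignment $x$, put

$$y_i=1-\mu_i(x_i),\qquad y_{ij}=\sum_{a\ne x_i,\;b\ne x_j}\mu_{ij}(a,b).$$

In these coordinates, the inequality of [6] for a spanning tree $T$ reads

$$\sum_{i\in V}y_i-\sum_{ij\in T}y_{ij}\ \ge\ 1. \tag{1}$$

The left side is Hunter's bound on the probability of a union [9]. At an integral point it counts the components of $T$ on the nodes that differ from $x$. Hence (1) removes $v(x)$ and no other integral point.

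We recall STRIPES for binary variables. A *cell* is the set of assignments obtained by pinning the labels of some nodes. Suppose a cell has best assignment $x$ and second best $x'$. Its *tree LP* maximizes $f$ over $\mathcal M_L$, subject to the pins and to (1) for every spanning tree. We call this LP *exact* if $v(x')$ is its unique optimum.

STRIPES first solves the MAP LP over $\mathcal M_L$, outputs $z$, and forms a single cell with no pins. It solves the tree LP of every cell it forms that has at least two assignments. In each later round it outputs the best of the current second best assignments. It then splits that cell in two, by pinning a node where $x$ and $x'$ differ. We say STRIPES is *exact up to $M$* if all tree LPs of the first $M$ rounds are exact.

**Definition 1.** *A perturbed model is obtained from fixed potentials by adding independent $N(0,1)$ variables $g_i(a)$ to the entries $\theta_i(a)$. It is bounded if $G$ has maximum degree at most $d$ and all entries of the fixed potentials lie in $[-B,B]$, for constants $d$ and $B$.*

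Other noise levels follow by rescaling. The relaxation is fixed before the noise is drawn. The letters $c,C$ denote positive constants that depend only on $k$ and, for bounded models, on $d$ and $B$.

Almost surely, all assignments have different values. Also almost surely, all maximizers of $f$ over $\mathcal P$ have the same node marginals. Indeed, these marginals are subgradients of the convex function $g\mapsto\max_{\mathcal P}f$, which is differentiable almost everywhere. In particular, a tight relaxation almost surely returns $v(z)$.

Our theorems concern the assignments of loss at most $\delta$. The following lemma translates $M$ into $\delta$.

**Lemma 1.** *In a bounded perturbed model, let $s=\lceil\log_2(Mn)\rceil$ and $\delta_M=C_0s^2/n$, with $C_0$ a large enough constant. If $\delta_M\le1$, then with probability at least $1-2/n$:*

*(i) the $M$ best assignments have loss at most $\delta_M/3$;*

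*(ii) some assignment that differs from $z$ at a single node has loss in $(\delta_M/3,\,2\delta_M/3]$.*

*Proof.* Choose a set $I$ of at least $n/(d^2+1)$ nodes at pairwise distance at least 3. Call a node $j$ *locked* if $g_j(0)>g_j(a)+2B(d+1)$ for all $a\neq0$. A locked node has $z_j=0$.

If all neighbors of $i\in I$ are locked, let $L_i$ be the gap between the two largest of the numbers $\theta_i(a)+g_i(a)+\sum_j\theta_{ij}(a,0)$. Otherwise let $L_i=\infty$. A finite $L_i$ is the loss of a change at $i$ alone, and these losses add over subsets of $I$.

The $L_i$ depend on disjoint sets of noise variables, so they are independent. Since $d$ and $B$ are constants, $\Pr(L_i\in K)\ge c|K|$ for every interval $K\subseteq[0,1]$.

For large $C_0$, the number of $i$ with $L_i\le\delta_M/(3s)$ has mean at least $8s$. By Chernoff's bound it is at least $s$, except with probability $e^{-s}\le1/n$. Combining $s$ such changes gives $2^s\ge M$ assignments, which proves (i). Claim (ii) fails with probability at most $\exp(-c|I|\delta_M/3)\le1/n$. $\square$

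# 2 Exactness for attractive models

In this section and the next, $k=2$. The *coupling* of an edge is

$$J_{ij}=\theta_{ij}(0,0)+\theta_{ij}(1,1)-\theta_{ij}(0,1)-\theta_{ij}(1,0).$$

Fix an assignment $x$, and write $x^S$ for $x$ with the nodes of $S$ flipped. Let $h_i=f(x)-f(x^{\{i\}})$. Let $J^x_{ij}=J_{ij}$ if $x_i=x_j$, and $J^x_{ij}=-J_{ij}$ otherwise. We say that $x$ *violates* the edge if $J^x_{ij}<0$.

The local polytope is given by $\max(0,y_i+y_j-1)\le y_{ij}\le\min(y_i,y_j)$, and on it

$$f(x)-f(\mu)=\sum_ih_iy_i-\sum_{ij}J^x_{ij}y_{ij}. \tag{2}$$

**Definition 2.** *The relaxed cost of $S\subseteq V$ is*

$$e_x(S)=\sum_{i\in S}h_i-\sum_{ij\subseteq S}\max(J^x_{ij},0).$$

*The half-flip $\mu^{x,S}\in\mathcal M_L$ has $y_i=\frac12$ on $S$, has $y_{ij}=\frac12$ on the edges inside $S$ with $J^x_{ij}>0$, and has all other $y$-coordinates zero.*

By (2), the half-flip is a best point with its node marginals, and

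$$f(x)-f(\mu^{x,S})=\tfrac12e_x(S),\qquad f(x)-f(x^S)=e_x(S)+\sum_{\substack{ij\subseteq S\\ \text{violated}}}|J_{ij}|. \tag{3}$$

**Lemma 2.** *Let $x$ be the best assignment of a cell. Let $\lambda$ be the minimum of $e_x(S)$ over nonempty connected sets $S$ of unpinned nodes.*

*(a) If $\lambda\ge0$, every feasible point of the tree LP has $f(x)-f(\mu)\ge\lambda$.*

*(b) If $\lambda>0$ is attained by only one set $S$, and $S$ contains no violated edge, then $v(x^S)$ is the unique optimum of the tree LP.*

*Proof.* For $0\le t<1$, let $G_t$ be the graph of nodes with $y_i>t$ and edges with $y_{ij}>t$. Let $\kappa(t)$ be its number of components. By Kruskal's algorithm, a maximum spanning tree $T$ for the weights $y_{ij}$ contains a spanning tree of every component of every $G_t$. So (1) gives

$$\int_0^1\kappa(t)\,dt=\sum_iy_i-\sum_{ij\in T}y_{ij}\ge1 .$$

Write each coordinate in (2) as an integral of indicators. A component of $G_t$ with node set $D$ contributes at least $e_x(D)$, so

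$$f(x)-f(\mu)\ \ge\ \int_0^1\sum_{D\text{ a component of }G_t}e_x(D)\,dt\ \ge\ \lambda\int_0^1\kappa(t)\,dt. \tag{4}$$

This proves (a). In (b), $v(x^S)$ attains the bound by (3). If $\mu$ attains it too, then for almost all $t$ every component of $G_t$ has node set $S$. Thus $\kappa\le1$, and hence $\kappa=1$, almost everywhere. It follows that $y_i=1$ on $S$ and $y_i=0$ elsewhere. $\square$

**Theorem 1.** *Suppose all $J_{ij}\ge0$. On every graph and in every cell, the tree LP has the value of the second best assignment. If assignments have distinct values, STRIPES is exact for all $M$.*

*Proof.* Let $x,x'$ be the two best assignments of the cell, and $\gamma=f(x)-f(x')$. Split an unpinned set $S$ into $S_0$ and $S_1$ according to the labels of $x$. Edges between the parts have $J^x_{ij}\le0$, and edges within a part are not violated. Therefore

$$e_x(S)=\big(f(x)-f(x^{S_0})\big)+\big(f(x)-f(x^{S_1})\big).$$

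Each nonempty part contributes at least $\gamma$. Since $v(x')$ is feasible, Lemma 2(a) gives the first claim and shows that $\lambda=\gamma$. With distinct values, $e_x(S)=\gamma$ forces one part to be empty and $x^S=x'$. So Lemma 2(b) applies. $\square$

The MAP LP of an attractive model is known to be tight [8], as also follows from (4). Theorem 1 thus accounts for the attractive grid experiments of [6]. It is close in spirit to Edmonds' theorem that a minimum rooted cut is certified by a packing of arborescences [3].

The theorem does not extend to submodular energies with three labels. On a triangle with labels $-1,0,1$, let $p_i=[x_i=1]$ and $q_i=[x_i=-1]$, and take

$$-f=p_1+q_1+|p_1-p_2|+|p_2-p_3|+|q_2-q_3|+|q_3-q_1|.$$

Every nonzero assignment has loss at least 1. Now let $\mu_{23}$ be uniform on the diagonal, $\mu_{12}$ uniform on $(1,1),(0,-1),(-1,0)$, and $\mu_{13}$ uniform on $(-1,-1),(0,1),(1,0)$. This point satisfies (1) for all three trees, and its loss is $2/3$.

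# 3 Exactness for general binary models

We now allow couplings of both signs. Call an edge *weak* if $0<|J_{ij}|<m^{-1/2}$, and let $W$ be the number of weak edges. Our main theorem places no restriction on the graph or on the size of the potentials.

**Theorem 2.** *Consider any perturbed binary model and any $\delta>0$. With probability at least $1-C\delta(\sqrt m+W)$, the following holds. If $\mathcal M_L$ is tight, then the tree LP is exact in every cell whose second best assignment has loss at most $\delta$.*

**Corollary 1.** *In a bounded perturbed binary model,*

$$\Pr\big(\mathcal M_L\text{ is tight but STRIPES is not exact up to }M\big)\ \le\ C\,\frac{(\sqrt n+W)\log^2(Mn)}{n}.$$

*If $W=O(\sqrt n)$ and $\log M=o(n^{1/4})$, this tends to zero.*

Both are proved in Appendix A. The condition on $W$ holds for couplings from a fixed finite set. It holds in expectation for random couplings with a bounded density.

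The difficulty in the proof is as follows. By Lemma 2, the danger is a set of small relaxed cost that contains a violated edge. A given node lies in a set of relaxed cost at most $\delta$ with probability $O(\delta)$. A union bound gives $O(n\delta)$, which is useless because the relevant losses are of order $1/n$ or more.

To do better, we show that a dangerous set survives a push. If we raise the potential of its first node $i$ by anything up to $m^{-1/2}$, then once the push exceeds $\delta$ the MAP LP is fractional on exactly that set. The pushed instance reveals $i$. So the pushed events for different nodes are *disjoint*, and their probabilities sum to at most one.

The push works only if no competing solution interferes. The next lemma controls this, for any $k$ and any relaxation. It is a two-dimensional form of the isolation lemma [13], related to the gap bounds of [2, 16].

**Definition 3.** *A pattern of the edge $ij$ is a pair $p=(\mu_i,\mu_j)$ of distributions with entries in $\{0,\frac12,1\}$. Let $b(p)$ be the maximum of $f$ over the points of $\mathcal P$ with that pattern. The edge is $(\delta,\eta)$-tied if it has three non-collinear patterns with $|b(p')-b(p)|\le\delta$ and $|b(p'')-b(p)|\le\eta$.*

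**Lemma 3.** *In a perturbed model, each edge is $(\delta,\eta)$-tied with probability at most $C\delta\eta$.*

*Proof.* Condition on the noise outside $i$ and $j$. Then $b(p)$ is a constant depending on $p$, plus $p\cdot(g_i,g_j)$. For a non-collinear triple, the two differences are jointly Gaussian. Their covariance is the Gram matrix of $p'-p$ and $p''-p$, which is nonsingular. There are finitely many triples, so these densities are uniformly bounded. $\square$

# 4 From O(M) solves to polylogarithmically many

We now allow any number of labels and any relaxation $\mathcal P$. This includes the local polytope tightened by a fixed set of triplets, and also $\mathcal P=\mathcal M$, which corresponds to an exact MAP solver. A *solve* is one maximization over $\mathcal P$, possibly with modified local potentials or with two nodes pinned.

The algorithm in Fig. 1 describes all assignments of loss at most $\delta$ at once. It rules out changes at large groups of nodes, using one solve per group. It then prunes label pairs on the remaining edges, much as dead-end elimination does [10]. Typically, what survives is a set of independent changes. Borrowing a term from statistical physics [4], we call them droplets.

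---

1. Maximize $f$ over $\mathcal P$. If the optimum is fractional, **give up**. Otherwise it is $v(z)$.
2. A set $A\subseteq V$ *passes* if $v(z)$ maximizes $f(\mu)-2\delta\sum_{i\in A}\mu_i(z_i)$ over $\mathcal P$. Test $V$. Whenever a set of two or more nodes fails, halve it in a fixed way and test both halves. Let $U$ be the set of nodes that fail as singletons.
3. For each edge $ij$ meeting $U$, let $R_{ij}$ list the label pairs $p$ with $b(p)\ge f(z)-\delta$. For other edges let $R_{ij}=\{(z_i,z_j)\}$. If some list has three or more pairs, **give up**.
4. Call $x$ *admissible* if $(x_i,x_j)\in R_{ij}$ on all edges. A *droplet* is an admissible assignment that differs from $z$ on a nonempty connected set. **Return** all droplets and their losses.

---

Figure 1: The droplet algorithm, with parameter $\delta\in(0,1]$.

**Theorem 3.** *For any perturbed model and any relaxation $\mathcal P$:*

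*(a) If the algorithm does not give up, the droplets change pairwise disjoint, non-adjacent sets of nodes, and are found in $O(nm)$ further operations. Every assignment of loss at most $\delta$ is obtained by applying some of them to $z$, and their losses add.*

*(b) The probability that $\mathcal P$ is tight and the algorithm gives up is at most $Cm\delta^2$.*

*(c) The expected number of solves is at most $2+C\delta(m+n\log n)$.*

The proof is in Appendix B. By (a), ranking assignments reduces to listing the smallest subset sums of the droplet losses. This takes $O(M\log M)$ heap operations after sorting. The result is certified whenever the $M$th sum is at most $\delta$. Taking $\delta=\delta_M$ and applying Lemma 1 gives the following.

**Corollary 2.** *In a bounded perturbed model, the algorithm uses an expected $O(\log^2(Mn)\log n)$ solves. The probability that $\mathcal P$ is tight but the algorithm fails to list and certify the $M$ best assignments is $O(\log^4(Mn)/n)$.*

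For example, with an exact MAP solver and $M$ polynomial in $n$, an expected $O(\log^3n)$ calls replace the $O(nM)$ calls of Lawler's method.

# 5 Limits of the results

Without noise, a tight MAP LP does not make the second best assignment easy.

**Proposition 1.** *Finding the second best assignment is NP-hard for binary models with degree at most 4 and bounded potentials, even when the MAP LP over $\mathcal M_L$ has a unique, integral optimum.*

*Proof.* Maximum independent set is NP-hard on graphs $H$ of degree at most 3 [7]. Let $H$ have nodes $1,\dots,N$, add nodes $r_1,\dots,r_N$, and set

$$-f=\frac{x_{r_1}+\sum_ix_{r_i}(1-x_i)}{N+2}+\sum_ix_i(1-x_{r_i})+\sum_{ij\in H}x_ix_j+\sum_{i<N}|x_{r_i}-x_{r_{i+1}}|.$$

All terms are nonnegative on $\mathcal M_L$, and they vanish together only at the zero assignment. A nonzero assignment has loss below 1 exactly when all $x_{r_i}=1$ and the other ones form an independent set $I$. Its loss is then $(1+N-|I|)/(N+2)$. $\square$

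The range of $M$ in Corollary 1 is also optimal.

**Proposition 2.** *There are bounded perturbed binary models with $W=0$ and $n\to\infty$ in which, with probability at least $c$, the polytope $\mathcal M_L$ is tight but STRIPES is not exact up to $M=\lceil\exp(Cn^{1/4})\rceil$.*

The construction is in Appendix C.

# 6 Conclusion

For binary models, spanning tree inequalities are always exact in the attractive case. With mixed couplings and random local potentials, they are typically exact whenever the MAP LP is, up to a sharp threshold at $\log M\asymp n^{1/4}$. Below that threshold, any tight relaxation certifies the $M$ best with polylogarithmically many solves.

These results do not predict when the first LP is tight, and we have not optimized the constants for models of practical size. For three or more labels, which includes the protein models of [6], our guarantee is for the droplet algorithm. Whether Corollary 1 holds for STRIPES itself in that setting remains open.

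## A Proof of Theorem 2 and Corollary 1

Take $\mathcal P=\mathcal M_L$ and $\eta=m^{-1/2}$. We may assume $\delta\le\eta/2$, since otherwise the bound is trivial. We use Padberg's theorem [15] that, for binary variables, every vertex of $\mathcal M_L$ has coordinates in $\{0,\frac12,1\}$. In this appendix, $y(\mu)$ denotes the node coordinates of $\mu$ relative to $z$.

Let $\mathcal A$ be the event that all assignments have distinct values, $\mathcal M_L$ is tight, and no edge is $(\delta,\eta)$-tied. By Lemma 3,

$$\Pr(\text{tight, but not }\mathcal A)\le Cm\delta\eta=C\delta\sqrt m. \tag{5}$$

Tightness and (3) give $e_z(S)\ge0$ for all $S$. Call $S$ *dangerous* if it is connected, $e_z(S)\le\delta$, and it contains an edge violated by $z$.

**I. Rigidity.** *On $\mathcal A$, let $\mu',\mu''\in\mathcal M_L$ be half-integral, with $\ell(\mu')\le\delta$ and $\ell(\mu'')\le\eta$. Let $D$ be a connected component of the support of $y(\mu')$. Then $y(\mu'')$ is a constant multiple of $y(\mu')$ on $D$, and is zero on the outside neighbors of $D$.*

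On any edge, the pattern of $z$ has $b=f(z)$. The patterns of $\mu'$ and $\mu''$ have $b$ in $[f(z)-\delta,f(z)]$ and $[f(z)-\eta,f(z)]$, respectively. The edge is not tied, so the three patterns are collinear.

The pattern of $z$ is $y=(0,0)$. Hence on each edge meeting $D$, the pair $(y_i,y_j)$ of $\mu''$ is a multiple of the nonzero pair of $\mu'$. The claim follows because $D$ is connected.

**II. Exactness when no set is dangerous.** Assume $\mathcal A$, and that no set is dangerous. Let $x,x'$ be the two best assignments of a cell, with $\ell(x')\le\delta$. Put $\gamma=f(x)-f(x')>0$.

Let $S$ be any nonempty connected unpinned set with $e_x(S)\le\gamma$. The half-flip $\mu^{x,S}$ has loss at most $\ell(x)+\gamma/2\le\delta$. Let $D$ be a component of the set where $x$ differs from $z$. Apply step I with $\mu'=v(x)$ and $\mu''=\mu^{x,S}$. It shows that $S$ contains no outside neighbor of $D$, and that either $D\subseteq S$ or $D\cap S=\emptyset$.

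The case $D\subseteq S$ is impossible. The loss of $x$ is the sum of the positive losses of its components, so restoring the unpinned set $D$ would improve $x$ within its cell.

Thus $x$ agrees with $z$ on $S$ and its neighbors, and $e_z(S)=e_x(S)\le\delta$. Since $S$ is not dangerous, it contains no violated edge. By (3), $f(x)-f(x^S)=e_x(S)\le\gamma$. This forces $x^S=x'$ and $e_x(S)=\gamma$.

Such a set $S$ exists. The set where $x$ and $x'$ differ is unpinned, and its relaxed cost is at most $\gamma$ by (3). It is connected, since otherwise flipping just one of its components would beat $x'$. Lemma 2(b) now shows that the tree LP is exact.

**III. Dangerous sets with a weak edge.** Let $\mathcal S_{i,a}$ be the event that $\mathcal A$ holds, $z_i\ne a$, and some $S\ni i$ has $e_z(S)\le\delta$. Fix all the noise except $u=g_i(a)$.

For all $u$ in this event, $z$ is the same assignment, namely the best one with $x_i\neq a$. Raising $u$ by $t$ lowers $e_z(S)$ by $t$, while tightness requires $e_z(S)\ge0$. Therefore

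$$\text{the values of }u\text{ for which }\mathcal S_{i,a}\text{ holds lie in an interval of length }\delta. \tag{6}$$

In particular $\Pr(\mathcal S_{i,a})\le\delta$. Choose one endpoint of each weak edge. The probability that $\mathcal A$ holds and some dangerous set contains a weak edge is then at most $2W\delta$.

**IV. Pushing a dangerous set.** Fix an ordering of the nodes. Let $\mathcal B_{i,a}\subseteq\mathcal S_{i,a}$ be the event that $\mathcal A$ holds, $z_i\ne a$, and $i$ is the first node of a dangerous set $S$ with no weak edge. Let $\mathcal F_i$ be the event that the MAP LP has an optimum whose first fractional node is $i$.

*If $g\in\mathcal B_{i,a}$, then raising $g_i(a)$ by any $t\in(\delta,\eta]$ gives a noise vector in $\mathcal F_i$.*

Keep $f,\ell,z$ for the original noise. The new objective is $f^+(\mu)=f(\mu)+t\,y_i(\mu)$. Let $\nu$ be a vertex maximizing it. Since

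$$f^+(\nu)\ge f^+(\mu^{z,S})=f(z)+\tfrac12\big(t-e_z(S)\big)>f(z),$$

we have $0\le\ell(\nu)<t\,y_i(\nu)\le\eta$. In particular $y_i(\nu)>0$.

Apply step I to $\mu^{z,S}$ and $\nu$. It shows that $y(\nu)$ equals a constant $\alpha\in\{\frac12,1\}$ on $S$, and vanishes on the outside neighbors of $S$. So the coordinates $(y_j,y_{jl})$ of $\nu$ split into a part inside $S$ and a part outside. Each part, padded with zeros, is a point of $\mathcal M_L$. Their losses are nonnegative, and by (2) they sum to $\ell(\nu)$.

If $\alpha=1$, the inside part is $v(z^S)$. The set $S$ contains a violated edge, which has $|J|\ge\eta$. By (3) this part has loss at least $\eta$, contradicting $\ell(\nu)<\eta$.

Hence $\alpha=\frac12$, and the inside part has loss at least $e_z(S)/2$. It follows that $f^+(\nu)\le f^+(\mu^{z,S})$. So $\mu^{z,S}$ is optimal for $f^+$, and its first fractional node is $i$.

**V. Summing over the nodes.** Again fix all the noise except $u=g_i(a)$, and suppose $\mathcal B_{i,a}$ holds for some value $u_0$. By (6), it holds only within an interval of length $\delta$ containing $u_0$. By step IV, $\mathcal F_i$ holds on $(u_0+\delta,u_0+\eta]$, an interval of length at least $\eta/2$.

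The Gaussian density is $\frac14$-Lipschitz, so it varies by less than $\eta$ over $[u_0-\delta,u_0+\eta]$. Comparing the two intervals and averaging over the remaining noise gives

$$\Pr(\mathcal B_{i,a})\le\delta\Big(\frac2\eta\Pr(\mathcal F_i)+\eta\Big).$$

The optimal node marginals are almost surely unique, so $\sum_i\Pr(\mathcal F_i)\le1$. Using $n\le2m$,

$$\sum_{i,a}\Pr(\mathcal B_{i,a})\le\frac{4\delta}{\eta}+2n\delta\eta\le8\delta\sqrt m .$$

Combine this with (5) and step III. Outside an event of probability $C\delta(\sqrt m+W)$, tightness implies that $\mathcal A$ holds and no set is dangerous. Step II then gives Theorem 2. $\square$

**Proof of Corollary 1.** Take $\delta=\delta_M$, which we may again assume is at most $\eta/2$. Suppose that $\mathcal A$ holds, no set is dangerous, and the conclusions of Lemma 1 hold. Since $m\le dn/2$, the probability of tightness without these properties obeys the stated bound.

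Let $w$ be the node in Lemma 1(ii), and let $x$ be any of the $M$ best assignments. Step I, applied to $v(z^{\{w\}})$ and $v(x)$, shows that $x$ agrees with $z$ on the neighbors of $w$. It also agrees at $w$, since otherwise its loss would exceed $\delta/3$.

Consider a cell formed in the first $M$ rounds, and assume inductively that the earlier LPs were exact. Its best assignment $x$ is among the $M$ best. Each of its pins is at a node where two of the $M$ best differ, so $w$ is unpinned. Thus $x^{\{w\}}$ lies in the cell, and its loss is at most $\delta/3+2\delta/3$. Step II applies to this cell. $\square$

## B Proof of Theorem 3

**(a)** A node $i\notin U$ lies in a set that passed. Comparing $x$ with $z$ in that test shows that $x_i\ne z_i$ implies $\ell(x)\ge2\delta$. Also $b(x_i,x_j)\ge f(x)$ on every edge. So every assignment of loss at most $\delta$ is admissible.

Each list contains the pair of $z$ and at most one other pair. If $x$ is admissible, then keeping only one component of its changes gives a droplet, because every edge then carries the pair of $x$ or of $z$.

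If a droplet changes node $i$, it must use the other pair on every edge at $i$. This fixes its labels at $i$ and at the neighbors of $i$. Continuing through the changed nodes determines the droplet or reaches a contradiction, in $O(m)$ steps. So each node is changed by at most one droplet, and all droplets are found in $O(nm)$ steps.

Two droplets cannot be adjacent, since the connecting edge would have three listed pairs. Hence the admissible assignments are exactly the combinations of droplets, and losses add.

**(b)** If $\mathcal P$ is tight, all listed pairs have $b\in[f(z)-\delta,f(z)]$. Three distinct 0/1 vectors are never collinear. So a list of three pairs makes its edge $(\delta,\delta)$-tied, and Lemma 3 gives the bound.

**(c)** We first show that for a fixed set $A$,

$$\Pr(\mathcal P\text{ is tight and }A\text{ fails})\le C\delta|A|. \tag{7}$$

The argument translates the regions of optimality. This device appears in Ta-Shma's proof of the isolation lemma [17] and in Friedlander's analysis of stability radii [5].

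Let $T_x$ be the set of noise vectors for which $v(x)$ maximizes $f$ over $\mathcal P$. Up to null sets, the $T_x$ partition the event of tightness. Let $w_x$ have entry $2\delta$ at the coordinates $(i,x_i)$ with $i\in A$, and zero elsewhere.

Adding $w_x$ raises the value of $v(x)$ at least as much as that of any point of $\mathcal P$, so $T_x+w_x\subseteq T_x$. Moreover, $T_x+w_x$ is exactly the part of $T_x$ on which $A$ passes. By the form of the Gaussian density,

$$\Pr(T_x+w_x)=\mathbb E\Big[1_{T_x}\,e^{-w_x\cdot g-|w_x|^2/2}\Big]\ge\mathbb E\Big[1_{T_x}\Big(1-2\delta\sum_{i\in A}\max_a|g_i(a)|-2\delta^2|A|\Big)\Big].$$

Summing over $x$ proves (7).

The sets that can be tested form a fixed binary tree with $O(\log n)$ levels, and the sizes in each level sum to at most $n$. Each failure causes at most two tests. By (7), step 2 uses an expected $1+C\delta n\log n$ solves at most. An edge meets $U$ with probability at most $C\delta$, again by (7), and then costs $k^2$ solves. Adding the solve in step 1 gives (c). $\square$

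## C Proof of Proposition 2

Let $w=n^{-1/2}$. Take $n/3$ disjoint triangles $\{a,b,c\}$, each with potentials

$$-|x_a-x_b|+w\,(x_a-x_b)\,x_c,$$

and join them in a chain by edges with zero potentials. Since $m\ge n$, no edge is weak. For a triangle, put $\xi_i=g_i(0)-g_i(1)$, $\alpha=\xi_a+\xi_b$ and $\beta=\xi_c$.

**Tightness.** Suppose the LP of a triangle is not tight. An optimal vertex then has all three nodes at $\frac12$, since fixing an integral node leaves a single edge, whose LP is exact. The terms involving $w$ sum to a value in $[-w,w]$.

Rounding $c$ in the better direction therefore gains at least $|\beta|/2-2w$. Rounding $a,b$ to their better common label gains at least $|\alpha|/2-2w$. So $|\alpha|,|\beta|\le4w$, an event of probability $O(1/n)$.

**Special triangles.** Call a triangle *special* if $|\xi_a|\le\frac14$ and $\alpha,\beta\in(0.6w,0.7w)$. This has probability $\Theta(1/n)$. Relative to its zero assignment,

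$$e(\{a,b\})=\alpha,\qquad e(\{c\})=\beta,\qquad e(\{a,b,c\})=\alpha+\beta-w\in(0.2w,0.4w).$$

For large $n$, its other nonempty subsets have relaxed cost above $\frac12$. By the first inequality in (4), which holds on all of $\mathcal M_L$, its LP is tight at zero. By (3), every change inside it loses more than $0.6w$, whereas its half-flip loses less than $0.2w$.

The triangles are independent. With probability at least $c$, all of them are tight and two are special. The whole MAP LP is then tight.

**Counting low losses.** Within a triangle, the difference between the values of two assignments is Gaussian with variance at least 2. So for $t>0$, the sum of $e^{-t\ell}$ over its eight assignments has expectation at most $1+C/t$.

By independence, the expected number of assignments of the whole model with loss below $0.4w$ is at most $e^{tw}(1+C/t)^{n/3}$. For $t=n^{3/4}$ this is $\exp(O(n^{1/4}))$. If the constant in $M$ is large enough, Markov's inequality shows that there are fewer than $M$ such assignments with probability $1-o(1)$.

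**Failure.** Suppose all these events hold and STRIPES is exact up to $M$. Follow the cell containing $z$. Within $M$ rounds there is a first time at which its second best assignment has loss at least $0.4w$. Its pins up to that time came from assignments of smaller loss, so they avoid both special triangles.

Now take the half-flip of $z$ on those two triangles. It has $\sum_iy_i=3$ and $\sum_{ij\in E}y_{ij}=2$, so it satisfies (1) for every tree. Its loss is below $0.4w$. The tree LP of this cell is therefore not exact, a contradiction. $\square$
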